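\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{The Asymptotic Value of Classical Two-Prover Games\\ Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic value of a two-prover game is the limit of the $n$th root of the classical value of its $n$-fold parallel repetition. We show that, for every fixed $\ep\in(0,1/2)$, no algorithm distinguishes games with asymptotic value at least $1-\ep$ from games with asymptotic value at most $\ep$. The games have independent uniform queries, and their finite alphabets are part of the input. Hence no computable lower bound on the parallel repetition exponent is tight for all games up to a constant factor, or up to any fixed function. The proof is a reduction from subgroup tests, based on a Fourier estimate for random strings without repeated coordinates.
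\end{abstract}

\section{Introduction}
If two classical provers cannot win a game with certainty, their probability of winning $n$ parallel copies decays exponentially in $n$. This theorem of Raz~\cite{Raz} does not identify the rate of decay. The rate is described by the \emph{asymptotic value}, the limit of the $n$th root of the winning probability, or by its negative logarithm, the \emph{exponent}.

Tyagi and Watanabe~\cite{TW} treated parallel repetition as a strong converse problem. For nonsignalling provers they introduced a relaxed value, defined by soft information constraints, that tensorizes exactly. They left open whether classical strategies admit a similar relaxation, perhaps with approximate tensorization. Such a relaxation would give a lower bound on the exponent that can be evaluated from one copy of the game. We ask how close to the truth a bound of this kind can be.

We show that every computable bound is arbitrarily loose on some games. Given a Turing machine and a rational $\ep\in(0,1/2)$, we construct a finite game whose asymptotic value is at least $1-\ep$ if the machine halts and at most $\ep$ otherwise. The queries are independent and uniform, and the alphabets depend on the machine and on $\ep$. For entangled provers, the value of a single game is already uncomputable~\cite{MIP}. Here the value of each finite repetition can be computed exactly, and the difficulty comes from repetition alone.

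Section~\ref{s:review} reviews the asymptotic value. Section~\ref{s:main} states the result (Theorem~\ref{t:main}) and discusses related work. Section~\ref{s:proof} contains the proof, and we close with remarks on the scope of the result.

\emph{Notation.} Logarithms are to base $2$, and $[q]=\{1,\dots,q\}$. For a prime $p$, we write $e_p(t)=e^{2\pi it/p}$. For a vector $z$ and a set $J$ of indices, $z_J=(z_l,\,l\in J)$.

\section{Asymptotic Value of Two-Prover Games}\label{s:review}
A game $G$ consists of a distribution of queries $(X_1,X_2)$ and a predicate $\omega$, all on finite alphabets. Prover $\cP_i$ sees $X_i$ and responds with $f_i(X_i)\in\cU_i$. The value is
\[
\rho(G)=\max_{f_1,f_2}\E\big[\omega(X_1,X_2,f_1(X_1),f_2(X_2))\big].
\]
We call $G$ \emph{free} if $X_1$ and $X_2$ are independent and uniform. In the game $G^{\wedge n}$, the verifier draws $n$ independent pairs of queries. Each prover sees all its $n$ queries before responding, and the predicate must hold in every coordinate. Since $\rho(G^{\wedge n})$ is supermultiplicative, we may define
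\[
\rho_\infty(G)=\lim_{n\to\infty}\rho(G^{\wedge n})^{1/n}=\sup_n\rho(G^{\wedge n})^{1/n},
\qquad E(G)=-\log\rho_\infty(G).
\]

\begin{theorem}[\cite{Raz}; see also \cite{Hol}]\label{t:raz}
There is a function $C:[0,1)\to(0,\infty)$ such that every game with $\rho(G)<1$ satisfies
$E(G)\ge C(\rho(G))/\log(2|\cU_1||\cU_2|)$.
\end{theorem}

Feige and Verbitsky~\cite{FV} showed that a dependence on the response sets is necessary. In their games, a response in one coordinate lists the queries of other coordinates, so that a single chance event wins many coordinates. We use this mechanism too.

More is known for special classes. Barak et al.~\cite{Bar} related the repetition of unique games to a semidefinite relaxation. Dinur and Steurer~\cite{DS} gave bounds for projection games that do not depend on the response sets. For the CHSH game, see~\cite{Amb}.

\section{Inapproximability Theorem}\label{s:main}
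We start from a problem about permutations. Let $S$ be a nonempty finite set and put $\bar S=S\cup S^{-1}\cup\{1\}$. Let $B_R$ be the set of elements of length at most $R$ in the free group on $S$. A \emph{finite action} assigns a permutation $\sigma_s$ of a nonempty finite set to each $s\in S$, and hence a permutation $\sigma_g$ to each group element $g$.

\begin{definition}[Subgroup test]
A test consists of $S$, an integer $\Delta\ge2$, and a family $\cD$ of subsets of $B_\Delta$. A point $i$ of a finite action is \emph{accepted} if $\{g\in B_\Delta:\sigma_gi=i\}\in\cD$, and \emph{rejected} otherwise.
\end{definition}

\begin{theorem}[{\cite[Theorem 7.3]{BCLV} with \cite[Theorem 1.1]{BCV}}]\label{t:test}
There is an algorithm that maps a Turing machine to a test and a rational $\gamma>0$ with the following properties. If the machine halts, some finite action has all its points accepted. Otherwise, every finite action has at least a fraction $\gamma$ of its points rejected.
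\end{theorem}

The verifier of~\cite{BCLV} samples one of finitely many challenges. We impose all of them at once, which preserves both properties. Our result is the following.

\begin{theorem}\label{t:main}
There is an algorithm that maps a Turing machine and a rational $\ep\in(0,1/2)$ to a free two-prover game $G$ such that:
\begin{enumerate}
\item if the machine halts, then $\rho_\infty(G)\ge1-\ep$;
\item if it does not halt, then $\rho(G^{\wedge n})\le\ep^n$ for every $n\geq1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:main}
Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. No computable function $\hat E\ge0$ satisfies
$\hat E(G)\le E(G)\le h(\hat E(G))$
for all free games of positive value. In particular, no algorithm approximates $E(G)$ within a constant factor.
\end{corollary}
\begin{proof}
Fix a rational $\ep<1/2$ with $\log(1/\ep)>h(2)$, and apply Theorem~\ref{t:main}. If $\rho(G)=0$, which we can check, the machine does not halt. Otherwise, $\hat E(G)\le1$ when it halts and $\hat E(G)>2$ when it does not. This would decide the halting problem.
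\end{proof}

The closest earlier work is the proof that quantum capacity is uncomputable~\cite{QC}. It also starts from Theorem~\ref{t:test}, and it extracts permutations from near equality in an information inequality. An argument based on near equality describes only nearly optimal strategies. For games this would separate two exponents whose ratio is close to $1$, and repeating the game does not change that ratio. For Theorem~\ref{t:main} we must extract permutations from strategies whose exponent is an arbitrarily large multiple of the intended one.

Besides Theorem~\ref{t:test}, the proof uses the polynomial Freiman--Ruzsa theorem~\cite{GGMT} and a covering radius bound for lattices that follows from~\cite{RS} and~\cite{KL}. We state them where they are needed.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}
In each coordinate of our game the provers must win $k$ \emph{bets}. A bet is a condition on a sum of polynomials, chosen by $\cP_2$, evaluated at \emph{letters} chosen by $\cP_1$. A letter describes a labelled neighbourhood in a claimed finite action. If an action passes the test, the provers can make their bets identical in groups of $k$. They then need to win only one independent bet per coordinate.

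The converse has two parts. Lemma~\ref{l:views} shows that, when no good action exists, many letters occur far fewer than $k$ times. Lemma~\ref{l:spec} will show that bets containing many unrepeated letters are nearly independent, however the provers correlate their responses.

\subsection{Charts and views}
Fix a test and an integer $T\ge1$, and put $W=\Delta T$ and $k=|\bar S|^T$. A \emph{role} is a word $w=(a_1,\dots,a_T)\in\bar S^T$, and $g_w=a_T\cdots a_1$.

\begin{definition}
A \emph{chart} is a map $\ell$ from $B_{W+T}$ to a set of labels. It is \emph{valid} if
\begin{itemize}
\item[(V1)] $\ell(g)=\ell(g')$ implies $\ell(ag)=\ell(ag')$ whenever $a\in\bar S$ and $ag,ag'\in B_{W+T}$;
\item[(V2)] $\{h\in B_\Delta:\ell(hg)=\ell(g)\}\in\cD$ for every $g\in B_T$.
\end{itemize}
Its \emph{view} in role $w$ is $(\ell(hg_w),\,h\in B_W)$.
\end{definition}

Validity depends only on which labels are equal. The view in role $w$ contains the \emph{root label} $\ell(1)$ at position $h=g_w^{-1}$.

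\begin{lemma}\label{l:views}
From a test and a rational $\gamma>0$ one can compute a rational $\kappa\in(0,1)$, independent of $T$, with the following property. Suppose that every finite action has at least a fraction $\gamma$ of its points rejected. Let $(\ell_v,\,v\in\cV)$ be a nonempty finite family of valid charts with distinct root labels. Then at least a fraction $\kappa$ of the pairs $(v,w)$ have a view that belongs to at most $k^{1-\kappa}$ pairs.
\end{lemma}
\begin{proof}
For $\eta\in(0,1)$, put $\eta_1=\sqrt{2|\bar S|\eta}$ and $\eta_2=|\bar S||B_\Delta|(\eta+\Delta\eta_1)$. Choose a rational $\eta$ such that
\begin{equation}\label{e:eta}
\eta_2+|B_\Delta|(\eta_1+\eta_2)<\gamma,
\end{equation}
and a rational $0<\kappa\le\eta/(2\log|\bar S|)$.

Let $v,a_1,\dots,a_T$ be independent and uniform. Put $g_t=a_t\cdots a_1$ and
\[
P_{t,R}=(\ell_v(hg_t),\,h\in B_R).
\]
Then $H(P_{0,0})=\log|\cV|$. Moreover, $H(P_{T,W})=\log(k|\cV|)-\E\log N$, where $N$ is the number of pairs that have the sampled view. If the conclusion fails, then $\E\log N\ge(1-\kappa)^2\log k$, and so
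\[
H(P_{T,W})-H(P_{0,0})\le2\kappa\log k\le\eta T.
\]
Given $a_{t+1}$, the variable $P_{t+1,R+\Delta}$ determines $P_{t,R+1}$, which is independent of $a_{t+1}$. Thus, with $R=\Delta t$,
\[
H(P_{t+1,R+\Delta})-H(P_{t,R})\ge I(a_{t+1}\wedge P_{t+1,R+\Delta})+H(P_{t,R+1}|P_{t,R}).
\]
The left sides telescope, so for some $t<T$ both terms on the right are at most $\eta$. Fix this $t$, and for $g\in B_{\Delta+1}$ put
\[
Y_g=(\ell_v(hgg_t),\,h\in B_R).
\]

By the bound on mutual information and Pinsker's inequality, for each $a\in\bar S$ the laws of $(Y_{ga},\,g\in B_\Delta)$ and $(Y_g,\,g\in B_\Delta)$ are within total variation distance $\eta_1$. Remove the letters of $g\in B_\Delta$ from the right, one at a time. This shows that, for $s\in S\cup S^{-1}$, the law of $(Y_g,Y_{sg})$ is within $\Delta\eta_1$ of that of $(Y_1,Y_s)$. Since $H(Y_s|Y_1)\le\eta$, some map $f_s$ satisfies $\Pr(Y_s\ne f_s(Y_1))\le\eta$. Therefore, with probability at least $1-\eta_2$,
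\begin{equation}\label{e:predict}
Y_{sg}=f_s(Y_g)\quad\text{for all }g\in B_\Delta,\ s\in S\cup S^{-1}.
\end{equation}

We now build an action. Let $\nu$ and $\nu_s$ be the laws of $Y_1$ and $Y_s$. Let $m$ be a common denominator of the values of $\nu$, and put
\[
\Omega=\{(y,j):1\le j\le m\nu(y)\}.
\]
For $s\in S$, let $\mathcal Y_s=\{y:f_{s^{-1}}(f_s(y))=y\}$. The map $f_s$ is injective on $\mathcal Y_s$. Set $\sigma_s(y,j)=(f_s(y),j)$ whenever $y\in\mathcal Y_s$ and both pairs lie in $\Omega$. The fraction of $\Omega$ on which this defines $\sigma_s$ is
\[
\sum_{y\in\mathcal Y_s}\min\{\nu(y),\nu(f_s(y))\}
\ge\sum_{y\in\mathcal Y_s}\min\{\nu(y),\nu_s(f_s(y))\}-\eta_1
\ge1-\eta_2-\eta_1.
\]
The last step holds because \eqref{e:predict} implies $Y_1\in\mathcal Y_s$ and $Y_s=f_s(Y_1)$. Extend $\sigma_s$ to a permutation of $\Omega$. Its inverse sends $(y,j)$ to $(f_{s^{-1}}(y),j)$ on at least the same fraction of $\Omega$.

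Permutations preserve the uniform distribution. Hence, outside a fraction $|B_\Delta|(\eta_1+\eta_2)$ of $\Omega$, we have $\sigma_g(y,j)=(f_g(y),j)$ for every $g\in B_\Delta$. Here $f_g$ is the composition along the reduced word $g$.

Choose $j$ uniformly from $[m\nu(Y_1)]$, so that $(Y_1,j)$ is uniform on $\Omega$. By \eqref{e:eta} and \eqref{e:predict}, with probability greater than $1-\gamma$ we have $\sigma_g(Y_1,j)=(Y_g,j)$ for all $g\in B_\Delta$. By (V1), $Y_g=Y_1$ holds exactly when $\ell_v(gg_t)=\ell_v(g_t)$. The point is then accepted by (V2). This contradicts the hypothesis.
\end{proof}

\subsection{A Fourier estimate}
For a random vector $X\in\F_p^L$, let
\[
\Spec(X,\eta)=\{\theta\in\F_p^L:|\E\, e_p(\theta\cdot X)|\ge\eta\}.
\]
We bound the size of this set in three steps. A large spectrum gives linear equations modulo $p$. For vectors with small integer entries, these lift to real equations. Finally, many real equations among the powers of the coordinates force some coordinates to be constant or to coincide.

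The first step follows the approximate duality argument of Ben-Sasson and Zewi~\cite{BZ}. It uses the Balog--Szemer\'edi--Gowers theorem (see~\cite{TV}) and the polynomial Freiman--Ruzsa theorem of~\cite{GGMT}, which together give the following statement.

\emph{There is a constant $C_p=O(p^3)$ with this property. If a nonempty set $\Theta\subset\F_p^L$ has at least $|\Theta|^3/\Lambda$ solutions of $\theta_1-\theta_2=\theta_3-\theta_4$, then some coset of a subspace of size at most $|\Theta|$ contains at least $(2\Lambda)^{-C_p}|\Theta|$ elements of $\Theta$.}

\begin{lemma}\label{l:pfr}
For each prime $p$ one can compute $\zeta>0$ and $L_0$ such that the following holds for $L\ge L_0$. For every random $X\in\F_p^L$, there is a subspace $H$ with
$|H|\ge2^{-L}|\Spec(X,p^{-\zeta L})|$
such that $X$ lies in one coset of $H^\perp$ with probability at least $2^{-L}$.
\end{lemma}
\begin{proof}
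Put $J=\lceil2C_p\log p\rceil$, $\eta_0=p^{-\zeta L}$, $\eta_{i+1}=\eta_i^2/2$, and $\Theta_i=\Spec(X,\eta_i)$. These sets contain $0$ and increase with $i$. Hence $|\Theta_{i+1}|\le p^{L/J}|\Theta_i|$ for some $i<J$.

For suitable complex numbers $b_\theta$ of modulus $1$, we have $\eta_i|\Theta_i|\le\E|\sum_{\theta\in\Theta_i}b_\theta e_p(\theta\cdot X)|$. The Cauchy--Schwarz inequality gives
\[
\eta_i^2|\Theta_i|^2\le\sum_{\theta,\theta'\in\Theta_i}|\E\,e_p((\theta-\theta')\cdot X)|.
\]
So at least $\eta_i^2|\Theta_i|^2/2$ pairs have their difference in $\Theta_{i+1}$. By Cauchy--Schwarz again, the statement above applies to $\Theta_i$ with $\Lambda=4\eta_i^{-4}p^{L/J}$.

Let $\theta_0+H$ be the resulting coset. Then $|H|\ge(2\Lambda)^{-C_p}|\Theta_0|$. For an independent copy $X'$ of $X$,
\[
\Pr(X-X'\in H^\perp)\ge\frac1{|H|}\sum_{\theta\in\theta_0+H}|\E\,e_p(\theta\cdot X)|^2\ge\eta_i^2(2\Lambda)^{-C_p}.
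\]
Some coset of $H^\perp$ has at least this probability. Finally, $p^{C_pL/J}\le2^{L/2}$ and $\eta_i\ge(p^{-\zeta L}/2)^{2^J}$. Thus $\eta_i^2(2\Lambda)^{-C_p}\ge2^{-L}$ when $\zeta$ is small and $L$ is large, in terms of $p$ alone.
\end{proof}

For the second step, call a lattice \emph{stable} if its determinant is $1$ and all its sublattices have determinant at least $1$. We use two facts.

First, every lattice has a \emph{canonical filtration} $\{0\}=\cL_0\subset\dots\subset\cL_s$ by primitive sublattices. The projection of $\cL_i$ orthogonally to $\cL_{i-1}$ is $b_i$ times a stable lattice, with $b_1<\dots<b_s$; see \cite[Section 2]{RS}.

Second, a stable lattice of rank $n$ has covering radius at most $C_1\sqrt n$, for an absolute constant $C_1$. Regev and Stephens-Davidowitz \cite[Section 6]{RS} bound this radius by a constant times $\sqrt n$ times the slicing constant. Klartag and Lehec~\cite{KL} proved that the slicing constant is bounded independently of the dimension.

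\begin{lemma}\label{l:lift}
There is an absolute integer constant $C_0$ with the following property. Let $B\geq1$, and let $\mathcal X\subset\{0,\dots,B\}^L$ lie, modulo $p$, in an affine subspace of $\F_p^L$ of codimension $m$. Then $\mathcal X$ is covered by at most $C_0^L$ real affine subspaces of codimension at least $m-L\log B/\log p$.
\end{lemma}
\begin{proof}
Fix $x_0\in\mathcal X$. Let $\cL\subset\mathbb Z^L$ be the preimage of the linear part of the given subspace, so that $\mathcal X-x_0\subset\cL$. Take the canonical filtration of $\cL$. The projected lattices span mutually orthogonal spaces $E_1,\dots,E_s$. Let $j$ be the number of indices with $b_i\le B$, and let $n=L-\operatorname{rank}\cL_j$. Then $\det\cL_j\le B^L$.

The lattice $\mathbb Z^L\cap\operatorname{span}\cL_j$ has determinant at least $1$. It is a direct summand of $\mathbb Z^L$, so its reduction modulo $p$ has dimension $L-n$. Hence $\cL_j$ has index at least $p^{m-n}$ in it. This gives $p^{m-n}\le B^L$, that is, $n\ge m-L\log B/\log p$.

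It remains to count the translates of $\operatorname{span}\cL_j$ that meet $\mathcal X$, and we may assume $n\geq1$. Let $A$ be the linear map that vanishes on $E_i$ for $i\le j$ and multiplies $E_i$ by $1/b_i$ for $i>j$. Its kernel is $\operatorname{span}\cL_j$, and its norm is at most $1/B$. The lattice $A\cL$ has rank $n$ and determinant $1$. Rounding successively in $E_s,\dots,E_{j+1}$ shows that its covering radius is at most $C_1\sqrt n$.

The points of $A(\mathcal X-x_0)$ have norm at most $\sqrt L$. Their Voronoi cells have volume $1$ and lie in the ball of radius $(1+C_1)\sqrt L$. Their number is therefore at most
$(2\pi e(1+C_1)^2L/n)^{n/2}\le C_0^L$.
\end{proof}

For the third step, let $\Sigma$ be a set of $K$ positive integers. Given a degree $c$, define
\[
\phi(z)=(z_l^{\,j},\ l\in[M],\ j\in[c]),\qquad z\in\mathbb C^M.
\]
For nonempty $\cE\subset\Sigma^M$, let $d(\cE)$ be the number of distinct nonconstant functions among the $M$ coordinate functions on $\cE$.

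\begin{definition}
A random vector $Z\in\Sigma^M$ is \emph{$r$-irredundant} if
$\Pr(Z\in\cE)\le K^{-r(M-d(\cE))}$
for every nonempty $\cE\subset\Sigma^M$.
\end{definition}

In particular, each value of $Z_J$ then has probability at most $K^{-r|J|}$.

We use standard facts about the degree of complex affine varieties~\cite{Hei}. The irreducible components of a subset of $\mathbb C^M$ defined by polynomials of degree at most $c$ have total degree at most $c^M$. Degree is multiplicative under products and does not increase on taking the closure of a coordinate projection. An irreducible variety $V$ contains at most $K^{\dim V}\deg V$ points with coordinates in $\Sigma$; this follows by induction, cutting along a nonconstant coordinate. Case 1 below adapts the Bol--Chern bound on the abelian relations of a web (see~\cite{PP}).

\begin{lemma}\label{l:web}
Let $r,\alpha\in(0,1)$, $A\ge1$, $\lambda=r\alpha/16$, and $c\ge8/(\lambda\alpha)$. For every sufficiently large $K$, there is a set $\Sigma$ of $K$ positive integers with the following property. For every $M\geq1$, every $r$-irredundant $Z\in\Sigma^M$, and every affine subspace $\cH\subset\mathbb R^{cM}$ of codimension at least $\alpha cM$,
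\[
\Pr(\phi(Z)\in\cH)<A^{-M}.
\]
\end{lemma}
\begin{proof}
Put $b=\lceil c^{2/\lambda}\rceil$, $m=\binom{b+2}2$, and $N=b(4m+1)$. Assume that
\begin{equation}\label{e:K}
K^{r\lambda/2}>Ac^2N.
\end{equation}
Choose $\Sigma$ so that no plane curve of degree at most $b$ contains $m$ points of $\Sigma^2$ whose $2m$ coordinates are distinct. This requires finitely many interpolation determinants, each a nonzero polynomial, not to vanish. Such a set therefore exists and can be found by search.

Consider an irreducible curve of degree at most $b$ that is not the diagonal, a horizontal line, or a vertical line. It meets each of these lines in at most $b$ points. Take a maximal family of its points in $\Sigma^2$ with all coordinates distinct. Every point of the curve in $\Sigma^2$ lies on the diagonal or uses one of the fewer than $2m$ values in this family. So the curve has at most $N$ points in $\Sigma^2$.

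Suppose now that $\Pr(\phi(Z)\in\cH)\ge A^{-M}$. Substituting $\phi(z)$ in the equations of $\cH$ defines an algebraic subset of $\mathbb C^M$. One of its irreducible components $V$ satisfies
\begin{equation}\label{e:V}
\deg V\le c^M,\qquad\Pr(Z\in V)\ge(Ac)^{-M}.
\end{equation}
The equations give a complex vector space $\mathcal R$, of dimension at least $\alpha cM$, of tuples $(g_1,\dots,g_M)$. Each $g_l$ is a polynomial of degree at most $c$ without constant term, and $\sum_lg_l(z_l)$ is constant on $V$.

Let $\operatorname{rk}(J)$ be the dimension of the projection of $V$ to the coordinates in $J$. Counting the points of this projection in $\Sigma^J$ gives
$(Ac)^{-M}\le c^MK^{\operatorname{rk}(J)-r|J|}$.
By \eqref{e:K},
\begin{equation}\label{e:rank}
\operatorname{rk}(J)\ge\lambda M\quad\text{whenever }|J|\ge\alpha M/8.
\end{equation}
Since the characteristic is zero, there is a smooth point $x\in V$ at which, for every $J$, the forms $(dz_l,\,l\in J)$ on the tangent space have rank $\operatorname{rk}(J)$. Call a set of indices \emph{independent} if its forms are linearly independent. Let $U$ be the set of $l$ for which $dz_l$ is nonzero and is not a multiple of any $dz_{l'}$ with $l'\ne l$.

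\emph{Case 1: fewer than $\alpha M/2$ indices lie outside $U$.}
By repeated use of \eqref{e:rank}, choose disjoint independent sets $I_1,\dots,I_s\subset U$, with $1\le s\le1/\lambda$, whose union $U'$ misses fewer than $\alpha M/8$ elements of $U$. Impose on $\mathcal R$ the conditions
\[
g_l=0\quad(l\notin U'),\qquad g_l^{(j)}(x_l)=0\quad(l\in U',\ 1\le j<2s).
\]
These are at most $5\alpha cM/8+2M/\lambda<\alpha cM$ linear conditions, so some nonzero tuple satisfies them. Let $j\ge2s$ be the least order to which one of the polynomials $g_l-g_l(x_l)$ vanishes at $x_l$. Expanding the relation in local coordinates on $V$ gives
\begin{equation}\label{e:jet}
\sum_{l\in U'}a_l(dz_l)^j=0
\end{equation}
on the tangent space, where not all $a_l$ are zero.

Fix $l\in U'$. Each set $I_i\setminus\{l\}$ can be split into two parts, neither of which spans $dz_l$. Indeed, if the set spans $dz_l$, the unique representation has at least two nonzero terms, and we put two of them in different parts. For each of the $2s$ parts, choose a tangent vector on which its forms vanish and $dz_l$ does not. Repeat one of these vectors to obtain $j$ vectors in all. Evaluating the polarization of \eqref{e:jet} on them gives $a_l=0$. As $l$ was arbitrary, this is a contradiction.

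\emph{Case 2: at least $\alpha M/2$ indices lie outside $U$.}
By \eqref{e:rank}, these indices contain an independent set $I$ with $|I|\ge\lambda M$. Each $l\in I$ has a partner $l'\neq l$ whose form is a nonzero multiple of $dz_l$. The pairs $\{l,l'\}$ are disjoint. The closure of the projection of $V$ to $(z_l,z_{l'})$ is an irreducible curve $\Gamma_l$, which is not a horizontal or vertical line.

The projection of $V$ to all the pairs has dimension $|I|$, so it is dense in $\prod_l\Gamma_l$. Hence $\prod_l\deg\Gamma_l\le c^M$, and at least $\lambda M/2$ of the curves have degree at most $b$. Each of these curves is the diagonal or has at most $N$ points in $\Sigma^2$. Fixing the points on the nondiagonal ones covers $V\cap\Sigma^M$ by at most $N^M$ sets $\cE$ with $d(\cE)\le M-\lambda M/2$. Thus
$\Pr(Z\in V)\le N^MK^{-r\lambda M/2}$,
which contradicts \eqref{e:K} and \eqref{e:V}.
\end{proof}

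\begin{lemma}\label{l:spec}
Let $r,\alpha\in(0,1)$ be rational. For every sufficiently large $c$, and then every sufficiently large $K$, there is a set $\Sigma$ of $K$ positive integers with the following property. For every sufficiently large prime $p$, there are $\zeta>0$ and $M_0$ such that every $r$-irredundant $Z\in\Sigma^M$ with $M\ge M_0$ satisfies
\[
|\Spec(\phi(Z)\bmod p,\ p^{-\zeta cM})|\le p^{\alpha cM}.
\]
The thresholds, $\Sigma$, $\zeta$ and $M_0$ can be computed from the parameters that precede them.
\end{lemma}
\begin{proof}
Take $\Sigma$ from Lemma~\ref{l:web}, applied with $\alpha/2$ and $A=(2C_0)^c$. Put $B=(\max\Sigma)^c$ and $L=cM$, and assume $\log p\ge2\log(2B)/\alpha$. Take $\zeta$ and $M_0=L_0$ from Lemma~\ref{l:pfr}.

Suppose that the bound fails. By Lemma~\ref{l:pfr}, with probability at least $2^{-L}$ the vector $\phi(Z)$ lies modulo $p$ in a fixed affine subspace of codimension at least $\alpha L-L/\log p$. By Lemma~\ref{l:lift}, it lies in a fixed real affine subspace of codimension at least $\alpha L/2$ with probability at least $(2C_0)^{-L}=A^{-M}$. This contradicts Lemma~\ref{l:web}. All choices are effective once upper bounds for the absolute constants are built into the algorithm.
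\end{proof}

\subsection{The game}
Given the machine and $\ep$, compute the test and $\gamma$ of Theorem~\ref{t:test}, and $\kappa$ from Lemma~\ref{l:views}. Choose the remaining parameters in the following order.
\begin{enumerate}
\item Choose $T$ so that $k=|\bar S|^T$ satisfies
\begin{equation}\label{e:T}
(1-\ep/2)^{\kappa k^\kappa/16}<\ep/2.
\end{equation}
\item Put $\delta=\kappa/(8k^2)$, $r=\delta/(2|B_W|)$ and $\alpha=\kappa/(16k)$. Choose a multiple $c$ of $k$ that is large enough for Lemma~\ref{l:spec}.
\item Choose an integer $q\ge|B_{2(W+T)}|$ such that $q^{\delta k}\ge(2/\ep)\,2^{|B_{W+T}|^2}$ and $K=q^{2|B_W|}$ is large enough for Lemma~\ref{l:spec}. Identify the $K$ possible views with labels in $[q]^2$ with the elements of the resulting set $\Sigma$.
\item Choose a prime $p>\max\{4/\ep,\max\Sigma\}$ that is large enough for Lemma~\ref{l:spec}, and obtain $\zeta$ and $M_0$. Fix $\cW\subset\F_p$ of size $\lceil(1-\ep)p\rceil$.
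\item Choose an integer $D$ with $\kappa D/8\ge M_0$ and $\min\{\zeta,\alpha\}\,c\kappa D/8\ge4$.
\end{enumerate}

In the game $G$, the query of $\cP_1$ consists of \emph{names} $u_l\in[q]$, $l\in[D]$. The query of $\cP_2$ consists of vectors $y_{w,l}\in\F_p^{c/k}$, one for each role $w$ and each $l\in[D]$. All of these are independent and uniform.

Prover $\cP_1$ responds with charts $\ell_1,\dots,\ell_D$ with labels in $[q]^2$. The \emph{letter} $z_{w,l}\in\Sigma$ is the view of $\ell_l$ in role $w$. Prover $\cP_2$ responds with vectors $\beta_{w,l}\in\F_p^c$, each divided into $k$ blocks of length $c/k$ indexed by roles. The provers win if
\begin{itemize}
\item[(i)] each $\ell_l$ is valid, and the first component of $\ell_l(1)$ is $u_l$;
\item[(ii)] block $w$ of $\beta_{w,l}$ equals $y_{w,l}$, for all $w$ and $l$;
\item[(iii)] for every role $w$, they win the bet
\[
\Phi_w:=\sum_{l=1}^D\sum_{j=1}^c\beta_{w,l,j}\,z_{w,l}^{\,j}\in\cW,
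\]
where the sum is computed in $\F_p$.
\end{itemize}

\subsection{Completing the proof}
\emph{Suppose that the machine halts.} Take an action $\sigma$ on $[n]$ whose points are all accepted, and consider $G^{\wedge n}$. Greedily choose $\chi:[n]\to[q]$ so that $\chi(i)\ne\chi(\sigma_gi)$ whenever $g\in B_{2(W+T)}$ and $\sigma_gi\ne i$. Write $u_{i,l}$ for the names in coordinate $i$. In that coordinate, $\cP_1$ responds with
\[
\ell_{i,l}(g)=\big(u_{\sigma_gi,\,l},\ \chi(\sigma_gi)\big).
\]
Two labels of this chart are equal exactly when the corresponding points are equal, so (i) holds.

For $b\in[n]$, group together the $k$ pairs $(i,w)$ with $\sigma_{g_w}i=b$. Each role occurs once in a group, and the letter of $(i,w)$ with index $l$ depends only on $b$ and $l$. For each $b$ and $l$, prover $\cP_2$ concatenates the $k$ blocks prescribed for the members of the group and uses this vector for all of them. Then (ii) holds, and the $k$ values $\Phi$ in a group coincide.

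Given the names, these $n$ common values are nonzero linear forms in disjoint parts of the queries of $\cP_2$. They are therefore independent and uniform. Thus $\rho(G^{\wedge n})\ge(1-\ep)^n$.

\medskip
\emph{Suppose that the machine does not halt,} and that a deterministic strategy wins $G^{\wedge n}$ with probability greater than $\ep^n$. We may assume that (ii) always holds. Call $v=(i,l)\in[n]\times[D]$ a \emph{site}. There are $Dn$ sites and $kDn$ letters, and each of the $kn$ bets contains $D$ letters.

\emph{Step 1: change of measure.}
For at least a fraction $\ep^n/2$ of the $q^{Dn}$ inputs of $\cP_1$, the conditional winning probability is at least $\ep^n/2$. These inputs satisfy (i). A chart has at most $2^{|B_{W+T}|^2}$ possible patterns of equalities among its labels. By the choice of $q$, there is a set $\cA_0$ of at least $q^{(1-\delta k)Dn}$ such inputs on which the pattern at each site is fixed.

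For nonempty $\cA\subset\cA_0$, let $d(\cA)$ be the number of distinct nonconstant functions among the letters, regarded as functions on $\cA$. Choose $\cA$ to maximize $|\cA|\,q^{-\delta d(\cA)}$. This is a variant of the density restoring step of~\cite{GPW}. Comparison with $\cA_0$ gives
\begin{equation}\label{e:size}
|\cA|\ge q^{(1-2\delta k)Dn}.
\end{equation}
From now on the input of $\cP_1$ is uniform on $\cA$. The input of $\cP_2$ remains uniform and independent of it, and the winning probability is at least $\ep^n/2$. We regard names, labels and letters as functions on $\cA$, and call them equal when they are equal as functions.

Every list $Z$ of $M$ distinct nonconstant letters is $r$-irredundant. Indeed, if $\cA'=\{Z\in\cE\}$ is nonempty, then $d(\cA')\le d(\cA)-(M-d(\cE))$. Maximality gives
\[
|\cA'|/|\cA|\le q^{-\delta(M-d(\cE))}=K^{-r(M-d(\cE))}.
\]

\emph{Step 2: bets with unrepeated letters.}
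An input is determined by its names. By \eqref{e:size}, there is a set $\cV$ of at least $(1-2\delta k)Dn$ sites whose names are distinct and nonconstant. The letters at these sites are nonconstant. Their charts, with functions as labels, are valid because the patterns of equalities are fixed, and they have distinct root labels.

By Lemma~\ref{l:views}, at least $\kappa k|\cV|\ge3\kappa kDn/4$ letters at sites of $\cV$ are each equal to at most $k^{1-\kappa}$ letters at sites of $\cV$. Discard those that equal a letter at a site outside $\cV$. There are at most $2\delta k^2Dn$ outside letters, so we discard at most $2\delta k^3Dn=\kappa kDn/4$ letters. Call the remaining ones \emph{rare}; there are at least $\kappa kDn/2$ of them. A rare letter equals no other letter in its own bet, since equal views in the same role have equal root labels.

Select each bet independently with probability $\tau=k^{\kappa-1}/2$. Call a rare letter \emph{unique} if its bet is selected and no other selected bet contains an equal letter. Each rare letter is unique with probability at least $\tau/2$. So the expected number of unique letters is at least $\tau\kappa kDn/4$. Selected bets with fewer than $\kappa D/8$ unique letters contribute at most $\tau\kappa kDn/8$ to this expectation. Hence there is a set $\cT$ of bets with
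\begin{equation}\label{e:bets}
|\cT|\ge\tau\kappa kn/8=\kappa k^\kappa n/16,
\end{equation}
each of which contains at least $\kappa D/8$ nonconstant letters that occur only once among the bets of $\cT$.

\emph{Step 3: near independence.}
Let $\xi\in\F_p^{\cT}$ have $|\xi|\ge1$ nonzero entries. Let $Z$ list the distinct nonconstant letters in the bets $t$ with $\xi_t\ne0$. Their number $M$ satisfies $\kappa D|\xi|/8\le M\le D|\xi|$. Collecting equal letters, we can write
\[
\sum_{t\in\cT}\xi_t\Phi_t=\theta\cdot\phi(Z)+\theta_0,
\]
where $\theta\in\F_p^{cM}$ and $\theta_0\in\F_p$ depend only on the input of $\cP_2$.

If a letter occurs only at index $l$ of bet $t$, its part of $\theta$ is $\xi_t\beta_{t,l}$. By (ii), this part determines $c/k$ entries of the queries of $\cP_2$. There are at least $\kappa M/8$ such letters, and they determine different entries. Thus each value of $\theta$ has probability at most $p^{-\kappa cM/(8k)}=p^{-2\alpha cM}$.

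By Lemma~\ref{l:spec}, $\theta$ lies in $\Spec(\phi(Z)\bmod p,\,p^{-\zeta cM})$ with probability at most $p^{-\alpha cM}$. Since $Z$ is independent of $(\theta,\theta_0)$, the choice of $D$ gives
\[
\Big|\E\,e_p\Big(\sum_{t\in\cT}\xi_t\Phi_t\Big)\Big|\le p^{-\zeta cM}+p^{-\alpha cM}\le p^{-3|\xi|}.
\]
Every Fourier coefficient of the indicator of $\cW$ has modulus at most $|\cW|/p$. Expanding the product of these indicators, we get
\[
\Pr(\Phi_t\in\cW\text{ for all }t\in\cT)
\le\Big(\frac{|\cW|}p\Big)^{|\cT|}\sum_{\xi\in\F_p^{\cT}}p^{-3|\xi|}
\le\Big(\frac{|\cW|}p\,(1+p^{-2})\Big)^{|\cT|}
\le\Big(1-\frac\ep2\Big)^{|\cT|}.
\]
By \eqref{e:T} and \eqref{e:bets}, the right side is less than $(\ep/2)^n\le\ep^n/2$. This contradicts Step 1. \qed

\section{Discussion}
The same gap holds in the threshold formulation used in~\cite{TW}. When the machine does not halt, a union bound over sets of coordinates shows that the provers win at least a fraction $a$ of $n$ copies with probability at most $(2\ep^a)^n$.

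Corollary~\ref{c:main} does not rule out a proof of Theorem~\ref{t:raz} by soft constraints and a change of measure, which was the original aim in~\cite{TW}. It shows that no computable relaxation arising in such a proof can capture the exponent of every game within a universal factor. Factors that grow with the response sets are not excluded by the corollary, and the best possible growth rate remains open.

Theorem~\ref{t:main} concerns algorithms that take the game as input. We have not shown that a particular game has an uncomputable asymptotic value. Our games have very large response sets and are not projection games, so the theorem also leaves open what happens for binary responses.

\end{document}
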